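# A Loss Threshold for Quantum Advantage on Information Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the exponential advantage of quantum fingerprinting in information leakage does not survive an optical link that loses at least half of the light and adds any fixed positive amount of thermal noise. Consider a simultaneous message passing protocol for a total or partial Boolean function, with no shared randomness or entanglement, in which one message crosses such a link. If the *emitted* messages leak $h\ge2$ bits, then a classical protocol computes the same function with leakage $h^{O(\log h)}$ and an arbitrarily small constant increase in error. The number of modes, the energy, the signal states and the referee's measurement are unrestricted. The result also holds for every finite-dimensional antidegradable channel mixed with a fixed positive amount of depolarizing noise.

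For equality on $n$ bits we obtain the lower bound $2^{\Omega(\sqrt{\log n})}$. In contrast, leakage $O(\log n)$ is possible without thermal noise, or with transmissivity above $1/2$ and weak noise. We also give a multiphoton protocol with leakage $O(n^b\log n)$, where $b$ tends to zero with the noise at any fixed positive transmissivity. The gap between these two bounds remains open.

## 1 Introduction

In the simultaneous message passing (SMP) model, Alice holds $x$ and Bob holds $y$. They share no randomness or entanglement, and each sends one message to a referee who must output $f(x,y)$. For equality on $n$ bits, quantum messages of $O(\log n)$ qubits suffice [BCWW01], while classical messages must reveal $\Omega(\sqrt n)$ bits about the inputs [CSWY01]. Arrazola and Lütkenhaus [AL14] obtained logarithmic leakage with weak laser pulses, at any fixed loss, and experiments followed [X+15, G+16]. Arrazola and Touchette [AT16] made the classical bound explicit enough to certify an advantage at finite $n$ for a realistic link, with transmissivity $0.3$ and a small dark count rate.

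This leaves open whether the advantage is exponential on such a link. The known protocol spreads its photons over $\Theta(n)$ modes and collects noise in each. At fixed noise its photon number eventually grows as $\sqrt n$ [LJB20] (see also [Kam27]). Quantum error correction cannot repair this, since the quantum capacity is zero at transmissivity $1/2$ and below. But zero capacity is not itself an obstruction: the protocol of [AL14] works over pure-loss links of zero capacity. A better encoding might therefore tolerate noise as well.

We prove that no encoding does. Over a thermal link with transmissivity at most $1/2$ and fixed positive noise, every SMP protocol for a Boolean function has a classical simulation whose leakage is quasi-polynomial in that of the emitted quantum messages (Theorem 1 and Lemma 2). For weak noise, transmissivity $1/2$ is thus the threshold for an exponential advantage. We also show that a large polynomial advantage remains below the threshold (Theorem 2). At transmissivity $0.3$ and $3\times10^{-10}$ noise photons per mode, the optimal leakage for equality lies between $2^{\Omega(\sqrt{\log n})}$ and $O(n^{0.06})$.

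Earlier lower bounds for general optical protocols come from counting qubits and are logarithmic for equality [MT20]. Polynomial communication bounds are known when one message is classical [GRW08]. We know of no earlier superlogarithmic leakage bound for equality, for unrestricted protocols, over a thermal link that is not entanglement breaking.

**Organization.** Section 2 defines the models. Section 3 isolates the property of noisy links that we use. Section 4 states the main theorem and derives it from five lemmata. Section 5 draws the consequences for optical fingerprinting. The remaining proofs are in the Appendix.

## 2 Preliminaries

Information is measured in nats. We write $D(\cdot\|\cdot)$ for relative entropy, $\mathrm{td}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and $\Lambda^*$ for the adjoint of a channel $\Lambda$. Identity factors are often omitted. The function $f$ is Boolean and is defined on a subset of a finite set $X\times Y$. The letters $X,Y$ also denote random inputs. Error means worst-case error over the domain of $f$, unless a distribution is specified.

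### 2.1 Classical Protocols

The leakage of a private-coin protocol with messages $M_A,M_B$ is $\max_\mu I(XY;M_AM_B)$, over distributions $\mu$ on $X\times Y$. It equals $\max I(X;M_A)+\max I(Y;M_B)$ [AT16, Lemma 4]. Its infimum over protocols with error at most $\epsilon$ is $IL(f,\epsilon)$. By [AT16, Theorem 2], for each fixed $\epsilon<1/2$,
$$IL(EQ_n,\epsilon)=\Omega(\sqrt n).\tag{1}$$

### 2.2 Quantum Protocols over Noisy Links

A link is a quantum channel $\mathcal N$. Alice emits a state $\rho_x$ on a register $A$ and sends it through $\mathcal N^{\otimes m}$, where $m$ is any finite number. Bob does the same with a register $B$ and his own link. The referee performs an arbitrary joint measurement on the outputs.

**Definition 1.** The leakage of the protocol is $\max_\mu I(XY;AB)$, evaluated on the emitted states. When both links are $\mathcal N$, its infimum over protocols with error at most $\epsilon$ is $QIL_{\mathcal N}(f,\epsilon)$.

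Counting the emitted states is the convention used for practical protocols [LL18]. It protects against a referee who also collects the lost light.

The *thermal link* $\mathcal T_{\eta,\nu}$ has transmissivity $\eta\in(0,1)$ and adds $\nu\ge0$ photons per mode at the output. It acts on an annihilation operator as
$$a\mapsto\sqrt\eta\,a+\sqrt g\,e_1+\sqrt\nu\,e_2^\dagger,\qquad g=1-\eta+\nu,\tag{2}$$
with the modes $e_1,e_2$ in the vacuum. A channel is *antidegradable* if it can be obtained by applying a further channel to its environment.

### 2.3 Information Inequalities

When several registers are prepared from a random variable $Y$, they are in a product state given $Y$. This includes the $t$ copies that make up a register $A^t$, so $I(Y;A^t)\le t\,I(Y;A)$. We freely use the chain rule, data processing, and Pinsker's inequality $\mathrm{td}(\rho,\sigma)\le\sqrt{D(\rho\|\sigma)/2}$.

We also use the recovery theorem of Fawzi and Renner [FR15], combined with the Fuchs–van de Graaf inequality. For every finite-dimensional state $\omega_{RSC}$ there is a channel $\mathcal P:S\to SC$ with
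$$\mathrm{td}\big(\mathcal P(\omega_{RS}),\omega_{RSC}\big)\le\sqrt{I(R;C|S)}.\tag{3}$$

## 3 Noisy Links and Operator Ordering

Every channel satisfies the Kadison–Schwarz inequality $\Lambda^*(O)^\dagger\Lambda^*(O)\le\Lambda^*(O^\dagger O)$. A channel with classical output also satisfies it with $OO^\dagger$ on the right. Our links have a fractional version of the second property.

**Definition 2.** Let $0\le\alpha<1$. A channel $\Lambda$ is *$\alpha$-reversing* if, for every input state $\rho$ and bounded output operator $O$,
$$\mathrm{Tr}\big[\rho\,\Lambda^*(O)^\dagger\Lambda^*(O)\big]\le\big(\mathrm{Tr}[\Lambda(\rho)O^\dagger O]\big)^{1-\alpha}\big(\mathrm{Tr}[\Lambda(\rho)OO^\dagger]\big)^{\alpha}.\tag{4}$$
It is *stably $\alpha$-reversing* if all its tensor powers are $\alpha$-reversing.

Every channel is $0$-reversing. By Hölder's inequality, (4) remains true when each of its three traces is summed over a finite family of operators.

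**Lemma 1.** (a) The composition of an $\alpha_1$-reversing channel and an $\alpha_2$-reversing channel is $\alpha$-reversing, where $1-\alpha=(1-\alpha_1)(1-\alpha_2)$.

(b) If $\Lambda$ is $\alpha$-reversing and $\mathcal C$ completely dephases a finite register, then $\Lambda\otimes\mathcal C$ is $\alpha$-reversing.

The stable property is therefore preserved by encoding, by decoding, and by adding a noiseless classical link.

**Lemma 2.** Each of the following channels is stably $\alpha$-reversing for some $\alpha>0$.

(a) The thermal link $\mathcal T_{\eta,\nu}$ with $\eta\le1/2$ and $\nu>0$. If $\nu<\eta$, one can take
$$\alpha=\frac{\ln(g/\eta)}{\ln(g/\nu)}.$$

(b) The channel $(1-\delta)\mathcal A+\delta\mathcal D$, where $0<\delta\le1$, $\mathcal A$ is finite-dimensional and antidegradable, and $\mathcal D$ always outputs the maximally mixed state.

The proof deforms the projector onto the range of the Stinespring isometry. Polynomial approximation methods of a related kind underlie recent strong converses for quantum capacity [KBKBW26, BT26]. Here we need a bound with no dependence on the number of channel uses, and we obtain it by complex interpolation.

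## 4 Information Leakage Lower Bound

**Theorem 1.** There is a universal constant $c_0$ with the following property. Suppose that Alice's link is stably $\alpha$-reversing, with $\alpha>0$, and that Bob's link is arbitrary. If a quantum protocol computes a total or partial Boolean function $f$ with error $\epsilon$ and leakage at most $h$, where $h\ge2$, then for every $0<\gamma\le1/2$,
$$IL(f,\epsilon+\gamma)\le\exp\Big(\frac{c_0}{\alpha}\,\ln\frac h\gamma\,\ln\frac h{\alpha\gamma}\Big).$$

Together with (1), this gives the following.

**Corollary 1.** For any fixed channel $\mathcal N$ from Lemma 2 and any fixed $\epsilon<1/2$,
$$QIL_{\mathcal N}(EQ_n,\epsilon)\ge2^{\Omega(\sqrt{\log n})}.$$

### 4.1 Sketch of Proof

Fix an input distribution. Bob's message matters only through its correlations with the state that the referee receives from Alice. Using his own input, Bob can prepare further copies of that state. By the recovery theorem, polynomially many copies suffice to rebuild his message with nearly the right correlations.

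Those copies are outputs of the noisy link. The corresponding inputs can in turn be rebuilt from more outputs, and so on. After $\ell$ steps, Bob's message is produced by a relay with $\ell$ layers of noise, at an information cost of roughly $h^{O(\ell)}$. Each layer multiplies the first exponent in (4) by $1-\alpha$. After $O(\log h)$ layers, the relay reverses operator order almost completely.

This reversal bounds the variance of an estimator for a high power of the referee's acceptance operator. The pretty good measurement converts the variance bound into a classical message that can replace Bob's. Alice's message is then replaced by a sampling argument. After each replacement, a minimax argument restores worst-case guarantees.

### 4.2 Statement of Lemmata

In this subsection all registers are finite-dimensional, $Y$ takes finitely many values, $h\ge2$ and $0<\gamma\le1/2$. The first lemma builds the relay.

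**Lemma 3.** Let $\mathcal N:A\to R$ be stably $\alpha$-reversing. Let $\rho_y$ and $\sigma_y$ be states on $A$ and $B$ with $I(Y;A),I(Y;B)\le h$, and put $\xi_y=\mathcal N(\rho_y)$. For each integer $\ell\ge1$ there are $t\le(h\ell^2/\gamma^2)^\ell$ and a $(1-(1-\alpha)^\ell)$-reversing channel $\Lambda:A^t\to B$ such that
$$\mathrm{td}\big(\mathbb E[\xi_Y\otimes\Lambda(\rho_Y^{\otimes t})],\ \mathbb E[\xi_Y\otimes\sigma_Y]\big)\le\gamma.$$

Small leakage does not bound the dimension of $R$. The next lemma provides a substitute.

**Lemma 4.** Let $\xi_y$ be states on $R$ with $I(Y;R)\le h$. There are a register $R'$ of some finite dimension $d$ and channels $\mathcal F:R\to R'$, $\mathcal G:R'\to R$ such that
$$\mathbb E\,\mathrm{td}(\mathcal G\mathcal F(\xi_Y),\xi_Y)\le\gamma,\qquad\mathbb E\,D(\mathcal F(\xi_Y)\,\|\,\mathbb 1/d)\le6h/\gamma^2.$$

The next two lemmata share a setting. Let $\beta\ge1$, and let $\Lambda:C\to B$ be $(1-\theta)$-reversing with $\theta\le1/(6\beta)$. Let $0\le M\le\mathbb 1$ act on $RB$, where $\dim R=d$. Put
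$$G=(\mathrm{id}\otimes\Lambda^*)(M),\qquad G_\kappa=\mathrm{Tr}_C[(\mathbb 1\otimes\kappa)G]\quad\text{for states }\kappa\text{ on }C.$$

**Lemma 5.** Let $0\le\bar G\le\mathbb 1$ act on $R$, and let $s\ge2\beta$ be an integer. There is a Hermitian operator $W$ on $RC^s$ such that, for every state $\kappa$, the matrix $K=\mathbb 1+\frac\beta s(G_\kappa-\bar G)$ satisfies
$$\mathrm{Tr}\big[(\mathbb 1\otimes\kappa^{\otimes s})(W-K^s\otimes\mathbb 1)^2\big]\le(e^{11\beta^2/s}-1)\,\mathrm{Tr}K^{2s}.$$

**Lemma 6.** Let $\xi_y$ and $\kappa_y$ be states on $R$ and $C$ with $\mathbb E\,D(\xi_Y\|\mathbb 1/d)\le\gamma\beta$ and $I(Y;C)\le H$, where $H\ge1$. There are a finite classical variable $Z$, sampled from $Y$, and states $\hat\sigma_z$ on $B$ such that
$$\mathbb E\,\mathrm{Tr}\big[M\big(\xi_Y\otimes(\Lambda(\kappa_Y)-\hat\sigma_Z)\big)\big]\le4\gamma,\qquad I(Y;Z)=O(H^2\beta^2/\gamma^4).$$

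For the last lemma, fix Alice's message and the referee's measurement. A *classical strategy* for Bob consists of a finite random message $Z$ depending on $y$, and states $\hat\sigma_z$ that the referee prepares in place of Bob's quantum message.

**Lemma 7.** Let $Q>0$. Suppose that, for every distribution on the domain of $f$, Bob has a classical strategy with average error at most $\epsilon'$ and $I(Y;Z)\le Q$. Then he has one with worst-case error at most $\epsilon'+2\gamma$, and with $I(Y;Z)\le3Q/\gamma$ for every distribution. The same holds with the players exchanged.

Only one player's strategy varies in this lemma, so it requires no shared randomness.

**Proof of Theorem 1.** We obtain error $\epsilon+13\gamma$. Rescaling $\gamma$ then changes only $c_0$. Let $\mathcal N$ denote Alice's entire channel, and let $\sigma_y$ be Bob's message as received.

*Finite dimensions.* Truncate $\rho_x$, the output of $\mathcal N$, and $\sigma_y$, using channels of the form $\omega\mapsto P\omega P+\mathrm{Tr}[(\mathbb 1-P)\omega]\,\omega_0$. Here $P$ is a projector of finite rank and $\omega_0$ is a state in its range. There are finitely many inputs, so large enough projectors add at most $\gamma$ to the error. Leakage does not increase, and Lemma 1 preserves the hypothesis on $\mathcal N$.

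*Replacing Bob's message.* Fix a distribution $\mu$ on the domain of $f$. Attach the correct answer to Alice's message by setting
$$\tilde\rho_y=\sum_x\mu(x|y)\,\rho_x\otimes|f(x,y)\rangle\langle f(x,y)|,\qquad\xi_y=(\mathcal N\otimes\mathcal C)(\tilde\rho_y).$$
The channel $\mathcal N\otimes\mathcal C$ is stably $\alpha$-reversing. The states $\tilde\rho_y$ carry at most $h+\ln2$ nats about $Y$, so we replace $h$ by $h+1$. Let $M$ test whether the referee's answer equals the attached bit. His success probability is $\mathbb E\,\mathrm{Tr}[M(\xi_Y\otimes\sigma_Y)]$.

Set
$$\beta=6h/\gamma^3,\qquad\ell=\lceil\alpha^{-1}\ln(6\beta)\rceil,\qquad H=h\,(h\ell^2/\gamma^2)^\ell.$$
Then $(1-\alpha)^\ell\le1/(6\beta)$. Lemma 3 replaces $\sigma_y$ by $\Lambda(\kappa_y)$, with $\kappa_y=\tilde\rho_y^{\otimes t}$, at a cost $\gamma$ in success probability. The states $\kappa_y$ carry at most $H$ nats about $Y$.

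Take $\mathcal F,\mathcal G$ from Lemma 4. Apply Lemma 6 to the states $\mathcal F(\xi_y)$, $\kappa_y$ and the test $(\mathcal G^*\otimes\mathrm{id})(M)$. This costs $4\gamma$. Passing from $\xi_y$ to $\mathcal G\mathcal F(\xi_y)$ and back costs $2\gamma$. Bob therefore has a classical strategy with average error at most $\epsilon+8\gamma$ and $I(Y;Z)=O(H^2\beta^2/\gamma^4)$.

By Lemma 7, he has a classical strategy with worst-case error at most $\epsilon+10\gamma$ and leakage at most $Q'=O(H^2\beta^2/\gamma^5)$. Fix it, and call its message $Z$.

*Replacing Alice's message.* This step is an information-theoretic form of the arguments of [BK97, GRW08]. Fix $\mu$ again. Let $R$ hold $\mathcal N(\rho_X)$, and let $S=(Z,f(X,Y))$, so that $I(X;S)\le Q'+1$. Given $X$, Alice can sample independent copies $S_1,S_2,\dots$ of $S$. Since
$$\sum_{j\ge0}I(R;S_{j+1}|S_{\le j})\le I(X;R)\le h,$$
some $j\le h/\gamma^2$ has $I(R;S_{j+1}|S_{\le j})\le\gamma^2$.

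Alice sends $S_{\le j}$, and the referee prepares $\mathbb E[\mathcal N(\rho_X)\,|\,S_{\le j}]$. The actual pair $S$ plays the role of $S_{j+1}$. By Pinsker's inequality, the average error grows by at most $\gamma$. Also $I(X;S_{\le j})\le h(Q'+1)/\gamma^2$.

A second use of Lemma 7 gives worst-case error at most $\epsilon+13\gamma$. Both messages are now classical, and the referee's output is a randomized function of them. The total leakage is $O(hH^2\beta^2/\gamma^8)$. Its logarithm is $O(\ell\ln(h\ell/\gamma))$, as required. ∎

## 5 Connection with Experimental Quantum Fingerprinting

Fix $0<\epsilon<1/2$, and let both links be $\mathcal T_{\eta,\nu}$ with $\eta,\nu$ independent of $n$.

Neither hypothesis of Lemma 2(a) can be dropped from Corollary 1. For $\nu=0$, leakage $O(\log n)$ is achievable at every $\eta$ [AL14]. For $\eta>1/2$ and all sufficiently small $\nu$, the link has positive quantum capacity [HW01]. The players can then protect the fingerprints of [BCWW01] with a quantum code, and by data processing the leakage remains $O(\log n)$.

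Below the threshold, one can still do much better than $\sqrt n$.

**Theorem 2.** Let $0<\nu<1$, and suppose that
$$b:=\frac{\ln\big((\eta+\nu)(1+\nu)^8/\eta^2\big)}{\ln(1/\nu)}<1.$$
Then $QIL_{\mathcal T_{\eta,\nu}}(EQ_n,\epsilon)=O(n^b\log n)$.

The protocol replaces each photon by a group of $k$ photons. A group survives with probability about $\eta^k$, while noise imitates one with probability at most $\nu^k$. For weak noise, $b\approx\ln(1/\eta)/\ln(1/\nu)$.

The example in [AT16] has $\eta=0.3$ and a dark count rate of $0.11$ Hz. If dark counts are modelled as thermal noise in $2.5$ ns windows, then $\nu\approx3\times10^{-10}$ [Kam27] and $b\approx0.055$. Theorem 2 is asymptotic, uses entangled multiphoton states, and assumes no imperfection other than the link. Corollary 1 continues to hold if further channels follow the link.

The explicit exponent in Lemma 2 also shows why practical protocols use so many signals, even without noise.

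**Corollary 2.** Fix $\eta<1/2$, and let Alice's link be $\mathcal T_{\eta,0}$. Suppose that a protocol for $EQ_n$ with error $\epsilon$ has leakage $(\log n)^{O(1)}$. If Alice uses $m$ modes and at most $\bar n$ photons on average for each input, then
$$m+\bar n\ge n^{\Omega(1/(\log\log n)^2)}.$$

## 6 Conclusion

When a link has transmissivity at most $1/2$ and fixed positive thermal noise, the quantum advantage in emitted leakage is at most quasi-polynomial for every Boolean function in the SMP model. For equality, weak noise still permits a polynomial advantage of large degree.

We have not determined the optimal leakage in this regime. We expect it to be polynomial in $n$ for equality, which would follow if the overhead in Theorem 1 could be made polynomial. Our proof also does not cover all noisy channels of zero quantum capacity, or leakage measured only after the link.

## Appendix A. Proofs of Lemmata on Noisy Links

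### A.1 Closure properties (Lemma 1)

(a) Consider $\Lambda_2\circ\Lambda_1$, and let $u,v$ be the two traces on the right of (4). Put $O'=\Lambda_2^*(O)$. Then $\mathrm{Tr}[\Lambda_1(\rho)O'^\dagger O']\le u^{1-\alpha_2}v^{\alpha_2}$. Kadison–Schwarz gives $\mathrm{Tr}[\Lambda_1(\rho)O'O'^\dagger]\le v$. Now apply (4) for $\Lambda_1$ to $O'$.

(b) Write operators in blocks indexed by the dephased register. Then $(\Lambda\otimes\mathcal C)^*(O)=\sum_k\Lambda^*(O_{kk})\otimes|k\rangle\langle k|$. Inequality (4) is homogeneous in $\rho$, so it applies to each pair $\rho_{kk},O_{kk}$. Sum with Hölder's inequality, and use $O_{kk}^\dagger O_{kk}\le(O^\dagger O)_{kk}$ and $O_{kk}O_{kk}^\dagger\le(OO^\dagger)_{kk}$. ∎

### A.2 Order reversal (Lemma 2)

**A criterion.** Let $V$ be a Stinespring isometry of $\mathcal N$, and let $0<r<c<1$. Let $T_z$, for $|z|<1$, be an analytic family of contractions on the output and environment, with $T_0=VV^\dagger$. Suppose that whenever also $|z-c|\le r$, there is a contraction $T'_z$ such that
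$$V^\dagger O\,T_z\,O'V=V^\dagger O'\,T'_z\,OV\tag{5}$$
for all bounded output operators $O,O'$. We claim that $\mathcal N$ is then stably $\alpha$-reversing with $\alpha=\ln c/\ln r$.

Taking tensor products gives (5) for $V^{\otimes m}$, $T_z^{\otimes m}$, $T_z'^{\otimes m}$ and product operators. It extends to all operators by linearity and separate weak-$*$ continuity. The hypotheses thus hold for every tensor power with the same $c,r$, and it suffices to prove (4) for $\mathcal N$.

Let $u,v$ be the traces on the right of (4), and put $\varphi(z)=\mathrm{Tr}[\rho V^\dagger O^\dagger T_zOV]$. The left side of (4) is $\varphi(0)$. We have $|\varphi|\le u$ on the unit disc. By (5), $|\varphi(z)|\le v$ when $|z-c|\le r$.

The disc automorphism $z(w)=(c-w)/(1-cw)$ satisfies $z(c)=0$. For $|w|\le r$,
$$|z(w)-c|=\frac{|w|(1-c^2)}{|1-cw|}\le r.$$
Hadamard's three-circles theorem for $\varphi(z(w))$, with radii $r$, $c$ and a third radius tending to $1$, gives $\varphi(0)\le u^{1-\alpha}v^\alpha$. This proves the claim.

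**Part (a).** Let $U$ be a three-mode Gaussian unitary implementing (2), and let $V\psi=U(\psi\otimes|0,0\rangle)$. For complex $|p|,|q|\le1$, define the contraction
$$T(p,q)=U\big(\mathbb 1\otimes p^{e_1^\dagger e_1}\otimes q^{e_2^\dagger e_2}\big)U^\dagger.$$
Then $T(0,0)=VV^\dagger$. The displacement operators $\mathsf D(u)=\exp(ua^\dagger-\bar ua)$, for $u\in\mathbb C$, satisfy
$$U^\dagger\mathsf D(u)U=\mathsf D(\sqrt\eta\,u)\otimes\mathsf D(\sqrt g\,u)\otimes\mathsf D(-\sqrt\nu\,\bar u).$$
We use the identities
$$\mathsf D(u)\mathsf D(v)=e^{(u\bar v-\bar uv)/2}\,\mathsf D(u+v),\qquad\langle0|\mathsf D(u)\,p^{a^\dagger a}\,\mathsf D(v)|0\rangle=e^{-(|u|^2+|v|^2)/2-p\bar uv}.$$
They show that $V^\dagger\mathsf D(u)T(p,q)\mathsf D(v)V$ equals
$$\mathsf D\big(\sqrt\eta(u+v)\big)\exp\Big(-\tfrac{g+\nu}2(|u|^2+|v|^2)+\big(\tfrac\eta2-q\nu\big)u\bar v-\big(\tfrac\eta2+pg\big)\bar uv\Big).$$
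Exchanging $u,v$ and comparing coefficients gives (5) for displacement operators, with
$$T_z=T(-z,0),\qquad T'_z=T\Big(-\frac\eta g,\ \frac{\eta-gz}\nu\Big).$$
The span of the displacement operators is weak-$*$ dense, so (5) holds in general.

Since $\eta\le1/2$ and $\nu>0$, we have $c:=\eta/g<1$. The operator $T'_z$ is a contraction for $|z-c|\le\nu/g$. Apply the criterion with $r=\nu/g$ if $\nu<\eta$, and with $r=c/2$ otherwise.

**Part (b).** Let $V$ be a minimal Stinespring isometry of $\mathcal N=(1-\delta)\mathcal A+\delta\mathcal D$, and let $d$ be the output dimension. The linear map $O\otimes\psi\mapsto OV\psi$ is onto, by minimality. It is injective because
$$\Big\|\sum_iO_iV|i\rangle\Big\|^2=\sum_{i,j}\langle i|\mathcal N^*(O_i^\dagger O_j)|j\rangle\ge\frac\delta d\sum_i\mathrm{Tr}\,O_i^\dagger O_i.\tag{6}$$
Hence each bilinear map $\phi$ from pairs of output operators to input operators has a unique representation
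$$\phi(O,O')=V^\dagger O\,T[\phi]\,O'V.$$
Suppose that $\phi(O,\mathbb 1)=\phi(\mathbb 1,O)=\mathcal N^*(O)$. Then $T[\phi]V=V$ and $V^\dagger T[\phi]=V^\dagger$. So $T[\phi]=VV^\dagger\oplus S[\phi]$, where $S[\phi]$ acts on $(\mathrm{ran}\,V)^\perp$.

Antidegradability gives a channel $\mathcal J_0$ with two outputs whose marginals are both $\mathcal A$. Let $\mathcal J$ apply $\mathcal J_0$ with probability $1-\delta$ and output $\mathbb 1/d^2$ otherwise. Both marginals of $\mathcal J$ are $\mathcal N$. Define
$$\phi_0(O,O')=\mathcal N^*(O)\mathcal N^*(O'),\qquad\phi_1(O,O')=\mathcal J^*(O\otimes O'),$$
and let $\phi'_i(O,O')=\phi_i(O',O)$. All four maps have the block form above, and $S[\phi_0]=0$.

Let $V_{\mathcal J}$ dilate $\mathcal J$. The formulas
$$U_1OV\psi=(O\otimes\mathbb 1)V_{\mathcal J}\psi,\qquad U_2OV\psi=(\mathbb 1\otimes O)V_{\mathcal J}\psi$$
define isometries, with $T[\phi_1]=U_1^\dagger U_2$ and $T[\phi'_1]=U_2^\dagger U_1$. The injectivity argument (6) also applies to $\mathcal J$. Only scalars are of both forms $O\otimes\mathbb 1$ and $\mathbb 1\otimes O'$, so the ranges of $U_1$ and $U_2$ intersect exactly in $\mathrm{ran}\,V_{\mathcal J}$. Thus $U_1^\dagger U_2$ strictly shrinks every nonzero vector orthogonal to $\mathrm{ran}\,V$. In finite dimension this gives $\|S[\phi_1]\|=\|S[\phi'_1]\|<1$.

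Now set
$$T_z=VV^\dagger\oplus zS[\phi_1],\qquad T'_z=VV^\dagger\oplus\big((1-z)S[\phi'_0]+zS[\phi'_1]\big).$$
Both sides of (5) equal $(1-z)\phi_0(O,O')+z\phi_1(O,O')$. The operator $T_z$ is a contraction on the unit disc, and $T'_z$ is one in a neighbourhood of $1$. Choose a small disc in that neighbourhood, centred at some $c\in(0,1)$, and apply the criterion. ∎

## Appendix B. Proofs of the Simulation Lemmata

### B.1 The relay (Lemma 3)

Put $C_0=B$ and $t_0=1$. We construct registers $C_j=A^{t_j}$ for $j\ge1$, so that $I(Y;C_j)\le t_jh$ for all $j$. Given $C_j$, the chain rule yields
$$\sum_{i\ge0}I(C_j;R_{i+1}|R_1\cdots R_i)\le I(C_j;Y)\le t_jh.$$
Hence there is $t_{j+1}\le t_jh\ell^2/\gamma^2$ with $I(C_j;R|R^{t_{j+1}})\le\gamma^2/\ell^2$, where $R$ is a further copy.

Apply (3) and discard the conditioning register. This gives a channel $\mathcal P_j:R^{t_{j+1}}\to C_j$. The channel
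$$\Lambda_j=\mathcal P_j\circ\mathcal N^{\otimes t_{j+1}}:C_{j+1}\to C_j$$
maps the joint state of $RC_{j+1}$, averaged over $Y$, to within trace distance $\gamma/\ell$ of that of $RC_j$. It is $\alpha$-reversing by Lemma 1. If $t_{j+1}=0$, it prepares a fixed state and (4) follows from Cauchy–Schwarz.

Take $\Lambda=\Lambda_0\circ\cdots\circ\Lambda_{\ell-1}$ and $t=t_\ell$. Channels do not increase trace distance, so the errors add up to at most $\gamma$. Lemma 1(a) gives the exponent. ∎

### B.2 Flattening (Lemma 4)

We work on the support of $\bar\xi=\mathbb E\,\xi_Y$. Write spectral decompositions $\xi_y=\sum_ip_{yi}|u_{yi}\rangle\langle u_{yi}|$ and $\bar\xi=\sum_jq_j|v_j\rangle\langle v_j|$, with positive eigenvalues only. Following Nussbaum and Szkoła [NS09], draw $(y,i,j)$ with probability $\Pr[Y=y]\,p_{yi}|\langle u_{yi}|v_j\rangle|^2$, and set $L=\ln(p_{yi}/q_j)$. Then $\mathbb EL=I(Y;R)$ and $\mathbb Ee^{-L}\le1$. Since $|L|\le L+2e^{-L}$, we get $\mathbb E|L|\le h+2$.

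Cut the real line into intervals of length $w=2(h+2)/\gamma^2$, with a uniformly random offset. The numbers $\ln p_{yi}$ and $\ln q_j$ fall in different intervals with probability at most $\mathbb E|L|/w\le\gamma^2/2$. Fix an offset for which this bound holds. For each interval $J$, let $P_J$ project onto the $v_j$ with $\ln q_j\in J$. Define $\mathcal E(\omega)=\sum_JP_J\omega P_J$.

Let $a_{yi}=\|(\mathbb 1-P_J)u_{yi}\|^2$, where $J$ contains $\ln p_{yi}$. Then $\mathbb E\,a_{yi}\le\gamma^2/2$. For $u=u_{yi}$ we have $\langle u|\mathcal E(|u\rangle\langle u|)|u\rangle\ge(1-a_{yi})^2$. So $\mathcal E$ moves this pure state by at most $\sqrt{2a_{yi}}$ in trace distance. By convexity and Jensen's inequality, $\mathbb E\,\mathrm{td}(\mathcal E(\xi_Y),\xi_Y)\le\gamma$.

Let $q_{\min}=\min_jq_j$. For each nonempty block, let $q_J$ be its largest eigenvalue and put $n_J=\lceil q_J/q_{\min}\rceil$. Define
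$$\mathcal F(\omega)=\bigoplus_JP_J\omega P_J\otimes\mathbb 1_{n_J}/n_J.$$
Let $\mathcal G$ measure $J$ and discard the added factor, so that $\mathcal G\mathcal F=\mathcal E$. All eigenvalues of $\mathcal F(\bar\xi)$ lie in $[e^{-w}q_{\min}/2,\ q_{\min}]$. Hence $\mathcal F(\bar\xi)\le2e^w\,\mathbb 1/d$, and
$$\mathbb E\,D(\mathcal F(\xi_Y)\|\mathbb 1/d)=I(Y;R')+D(\mathcal F(\bar\xi)\|\mathbb 1/d)\le h+w+\ln2\le6h/\gamma^2.\qquad∎$$

### B.3 The estimator (Lemma 5)

In this proof, $\mathrm{tr}=\mathrm{Tr}/d$ on $R$, and $\|P\|_p=(\mathrm{tr}|P|^p)^{1/p}$. These norms increase with $p$. Put $\tau=\beta/s\le1/2$. Let $E$ denote partial expectation in the state $\kappa$ on each copy of $C$. Define a completely positive map on $R$ by
$$\mathcal V(P)=E[(G-G_\kappa)P(G-G_\kappa)]=E[GPG]-G_\kappa PG_\kappa.$$
It satisfies $\mathcal V(\mathbb 1)\le\mathbb 1$.

For $P\ge0$, let $O=(P^{1/2}\otimes\mathbb 1)M$. Then $O^\dagger O\le\|P\|_\infty\mathbb 1$ and $OO^\dagger\le P\otimes\mathbb 1$. Apply the summed form of (4) to the blocks of $O$ in a basis of $R$. This gives $\mathrm{Tr}\,E[GPG]\le(d\|P\|_\infty)^\theta(\mathrm{Tr}P)^{1-\theta}$, and therefore
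$$\mathrm{tr}\,\mathcal V(P)\le\|P\|_\infty^\theta(\mathrm{tr}P)^{1-\theta}.$$
For $p\ge1$, Jensen's inequality in an eigenbasis of $\mathcal V(P)$ gives $\mathrm{tr}\,\mathcal V(P)^p\le\mathrm{tr}\,\mathcal V(P^p)$. Consequently, for $1\le p\le\infty$,
$$\|\mathcal V(P)\|_p\le\|P\|_\infty^\theta\|P\|_p^{1-\theta}.\tag{7}$$

The rest is a moment bound of the kind used for products of random matrices [HNTW22]. Let $G_i$ be $G$ acting on $R$ and the $i$th copy of $C$. Put
$$L_i=\mathbb 1+\tau(G_i-\bar G),\qquad W_0=L_1\cdots L_s.$$
These operators do not depend on $\kappa$, and $E[W_0]=K^s$. Taking expectations one copy at a time gives $E[W_0^\dagger W_0]=E[W_0W_0^\dagger]=P_s$, where
$$P_0=\mathbb 1,\qquad P_{j+1}=E[L_1P_jL_1]=KP_jK+\tau^2\mathcal V(P_j).$$

The spectrum of $P_j$ lies in $[(1-\tau)^{2j},(1+\tau)^{2j}]$. For $j\le s$, the ratio of these endpoints is at most $e^{6\beta}$. Since $\theta\le1/(6\beta)$, inequality (7) gives $\|\mathcal V(P_j)\|_p\le e\|P_j\|_p$. Hölder's inequality and $\|K^2\|_s\ge1/4$ now imply, for $0\le j<s$,
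$$\|P_{j+1}\|_{s/(j+1)}\le\big(\|K^2\|_s+e\tau^2\big)\|P_j\|_{s/j}\le(1+11\tau^2)\,\|K^2\|_s\,\|P_j\|_{s/j},$$
where $s/0=\infty$. Iterating gives $\mathrm{tr}P_s\le e^{11\beta^2/s}\,\mathrm{tr}K^{2s}$.

Put $\Gamma=W_0-K^s$. Both $E[\Gamma^\dagger\Gamma]$ and $E[\Gamma\Gamma^\dagger]$ equal $P_s-K^{2s}$. The operator $W=(W_0+W_0^\dagger)/2$ satisfies $(W-K^s)^2\le(\Gamma^\dagger\Gamma+\Gamma\Gamma^\dagger)/2$, which proves the lemma. ∎

### B.4 The classical message (Lemma 6)

**The pretty good measurement.** Consider an ensemble $\{\pi_y,\omega_y\}$ with average $\omega$. Let $Y'$ be the outcome of the measurement $\{\pi_y\omega^{-1/2}\omega_y\omega^{-1/2}\}$ on $\omega_Y$, with inverses taken on the support. For every real function $a$ and Hermitian operator $O$,
$$\mathbb E\big(a(Y)-a(Y')\big)^2\le2\,\mathbb E\,\mathrm{Tr}\big[\omega_Y(O-a(Y))^2\big].\tag{8}$$
This is the mean square error bound of Mishra, Lami and Wilde [MLW25], and we include a short proof.

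Put $\Gamma=\sum_y\pi_ya(y)\omega_y$ and $q=\mathrm{Tr}[\Gamma\omega^{-1/2}\Gamma\omega^{-1/2}]$. The law of $(Y,Y')$ is symmetric, so the left side of (8) is $2\,\mathbb Ea(Y)^2-2q$. By Cauchy–Schwarz,
$$2\,\mathrm{Tr}[\Gamma O]\le q+\mathrm{Tr}[O\omega^{1/2}O\omega^{1/2}]\le q+\mathrm{Tr}[\omega O^2],$$
and (8) follows. The measurement does not depend on $a$ or $O$. We may therefore sum (8) over observables that do not commute.

**One round.** Let $s=\lceil1500\beta^2/\gamma^2\rceil$ and $\tau=\beta/s$. Then $\lambda:=e^{11\beta^2/s}-1\le\gamma^2/64$. For the moment, let $Y$ have an arbitrary distribution, and define
$$\bar\kappa=\mathbb E\,\kappa_Y,\qquad\Delta_y=G_{\kappa_y}-G_{\bar\kappa},\qquad F_y=(\mathbb 1+\tau\Delta_y)^s.$$
Let $\|\cdot\|_{HS}$ be the unnormalized Hilbert–Schmidt norm. Put $\hat F_y=F_y/\|F_y\|_{HS}$ and $\zeta_y=\hat F_y^2$.

By the Gibbs variational principle, the state $\zeta_y$ maximizes $2s\,\mathrm{Tr}[\zeta\ln(\mathbb 1+\tau\Delta_y)]-D(\zeta\|\mathbb 1/d)$. Compare it with $\zeta=\xi_y$, and use $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$. We obtain
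$$\mathrm{Tr}[\xi_y\Delta_y]\le\mathrm{Tr}[\zeta_y\Delta_y]+\tau+\frac{D(\xi_y\|\mathbb 1/d)}{2\beta}.\tag{9}$$

The spectrum of $F_y$ lies in $[e^{-2\beta},e^\beta]$. So $J=\lfloor\ln\|F_Y\|_{HS}\rfloor$ takes at most $3\beta+2$ values. Sample $Y'$ by revealing $J$ and applying to $\kappa_Y^{\otimes s}$ the pretty good measurement of the ensemble conditioned on $J$. Then
$$I(Y;Y')\le\ln(3\beta+2)+s\,I(Y;C).\tag{10}$$

Take $W$ from Lemma 5 with $\bar G=G_{\bar\kappa}$. In a Hilbert–Schmidt orthonormal basis $\{b_k\}$ of Hermitian matrices on $R$, write $W=\sum_kb_k\otimes O_k$ and $F_y=\sum_ka_k(y)b_k$. Summing (8) over $k$ and applying Lemma 5 gives
$$\mathbb E\big[\|F_Y-F_{Y'}\|_{HS}^2\,\big|\,J\big]\le2\lambda e^{2J+2}.$$
Normalization gives $\|\hat F_Y-\hat F_{Y'}\|_{HS}\le2e^{-J}\|F_Y-F_{Y'}\|_{HS}$. Hence $\mathbb E\|\hat F_Y-\hat F_{Y'}\|_{HS}^2\le8e^2\lambda\le\gamma^2$, and
$$\mathbb E\|\zeta_Y-\zeta_{Y'}\|_1\le2\,\mathbb E\|\hat F_Y-\hat F_{Y'}\|_{HS}\le2\gamma.$$

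Let $C$ hold a fresh copy of $\kappa_Y$. By Pinsker's inequality,
$$\mathbb E\,\mathrm{Tr}[\zeta_{Y'}\Delta_Y]=\mathbb E\,\mathrm{Tr}\big[G\big(\zeta_{Y'}\otimes(\mathbb E[\kappa_Y|Y']-\bar\kappa)\big)\big]\le\sqrt{I(Y';C)/2}.$$
Since $-\mathbb 1\le\Delta_y\le\mathbb 1$, these bounds and (9) yield
$$\mathbb E\,\mathrm{Tr}[\xi_Y\Delta_Y]\le\tau+\frac{\mathbb E\,D(\xi_Y\|\mathbb 1/d)}{2\beta}+2\gamma+\sqrt{I(Y';C)/2}.\tag{11}$$

**Iteration.** We remove the last term by conditioning, as in information-theoretic de Finetti theorems [BH13]. Return to the given distribution of $Y$. Having sampled $Z_{\le i}$, run one round for the conditional distribution of $Y$, with fresh copies, and call its outcome $Z_{i+1}$. Then
$$\sum_{i\ge0}I(Z_{i+1};C|Z_{\le i})\le I(Y;C)\le H.$$
So some $i\le H/\gamma^2$ has a summand of at most $\gamma^2$.

Set $Z=Z_{\le i}$ and $\hat\sigma_z=\Lambda(\mathbb E[\kappa_Y|Z=z])$. Average (11) over $Z$. The left side becomes the quantity in the lemma, and the right side is at most $\tau+\gamma/2+2\gamma+\gamma\le4\gamma$. Finally, $I(Y;C|Z_{\le j})\le H$ for all $j$, so (10) gives
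$$I(Y;Z)\le\frac H{\gamma^2}\big(\ln(3\beta+2)+sH\big)=O(H^2\beta^2/\gamma^4).\qquad∎$$

### B.5 Worst-case inputs (Lemma 7)

We may assume that $\epsilon'\le1$ and that every $y$ occurs in the domain of $f$. Equip a classical strategy with a distribution $q$ on its messages for which all $D(P_{Z|y}\|q)$ are finite. Associate with it the vector
$$v(x,y)=\mathrm{err}(x,y)+\frac\gamma Q\,D(P_{Z|y}\|q),$$
indexed by the domain of $f$. These vectors form a convex set. Indeed, Bob can choose a strategy with a private coin and include the coin in his message, and both terms are affine under this operation.

Given $\mu$, take the strategy from the hypothesis and let $q$ be the law of $Z$. Set $P_{Z|y}=q$ for each $y$ of probability zero. Then $\mathbb E_\mu v\le\epsilon'+\gamma$.

If no vector in the set had all its coordinates below $\epsilon'+2\gamma$, a separating hyperplane would give a distribution $\mu$ contradicting this bound. So such a vector exists. Its strategy has the required error. It also satisfies $\max_yD(P_{Z|y}\|q)\le3Q/\gamma$, which bounds $I(Y;Z)$ under every distribution. ∎

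## Appendix C. Proofs for Optical Fingerprinting

### C.1 The multiphoton protocol (Theorem 2)

The link is phase covariant. It equals pure loss of transmissivity $\eta/(1+\nu)$ followed by a quantum-limited amplifier of gain $1+\nu$. Only the amplifier's Kraus operator $(1+\nu)^{-(1+a^\dagger a)/2}$ adds no photon, so
$$c:=\langle1|\,\mathcal T_{\eta,\nu}(|1\rangle\langle0|)\,|0\rangle=\frac{\sqrt\eta}{(1+\nu)^2}.$$
The inputs $|0\rangle$ and $|1\rangle$ give mean output photon numbers $\nu$ and $\eta+\nu$. These numbers bound the respective probabilities of the output $|1\rangle$.

Use a binary code of length $N=\Theta(n)$ and distance at least $N/4$. For each codeword bit $a$, a player sends the $k$-mode state
$$\sqrt{1-p}\,|0^k\rangle+(-1)^a\sqrt p\,|1^k\rangle,$$
where $p\le1/2$. On each pair of corresponding blocks, the referee measures the observable
$$|0^k,1^k\rangle\langle1^k,0^k|+|1^k,0^k\rangle\langle0^k,1^k|.$$
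The $N$ outcomes are independent. By phase covariance, each has mean $m_0=2p(1-p)c^{2k}$ if the two bits agree, and $-m_0$ otherwise. Each has second moment at most $2(\nu^k+p(\eta+\nu)^k)$.

Their sum has mean $Nm_0$ if $x=y$, and at most $Nm_0/2$ otherwise. The referee accepts when the sum exceeds $3Nm_0/4$. With $w=Np$, Chebyshev's inequality bounds the error by
$$\frac{32\,\big(N\nu^k+w(\eta+\nu)^k\big)}{w^2c^{4k}}.$$

Choose
$$k=\Big\lceil\frac{\ln N}{\ln(1/\nu)}\Big\rceil,\qquad w=\frac{64}\epsilon\Big(\frac{\eta+\nu}{c^4}\Big)^k.$$
Since $\eta+\nu\ge c^2$, we have $N\nu^k\le1\le w(\eta+\nu)^k$. The error is therefore at most $\epsilon$. Also $w=O(n^b)$, so $p\le1/2$ for large $n$.

Under any input distribution, each emitted block has entropy at most the binary entropy of $p$. By subadditivity, the leakage is at most $2w\ln(eN/w)=O(n^b\log n)$. ∎

### C.2 Pure loss (Corollary 2)

The channel $\mathcal T_{\eta,\nu}^{\otimes m}$ equals $\mathcal T_{\eta,0}^{\otimes m}$ followed by independent circular Gaussian displacements $u_i$ with $\mathbb E|u_i|^2=\nu$. For a purification $\psi$ of Alice's received state,
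$$\mathbb E\|(\mathsf D(u)-\mathbb 1)\psi\|^2\le\mathbb E\Big\|\sum_i(u_ia_i^\dagger-\bar u_ia_i)\psi\Big\|^2\le\nu(2\bar n+m).$$
Put $\gamma=(1/2-\epsilon)/3$ and $\nu=\eta\gamma^2/(2\bar n+m)$. When Alice's link is changed to $\mathcal T_{\eta,\nu}$, the protocol keeps its leakage and has error at most $\epsilon+\gamma$.

Because $\eta<1/2$ is fixed, Lemma 2(a) gives $1/\alpha=O(\ln(2+m+\bar n))$. We may assume that $m+\bar n\le n$. Theorem 1 and (1) then imply
$$\ln n=O\big(\ln(2+m+\bar n)\,(\ln\ln n)^2\big).\qquad∎$$

## References

[AL14] J. M. Arrazola and N. Lütkenhaus. Quantum fingerprinting with coherent states and a constant mean number of photons. *Phys. Rev. A* 89, 062305, 2014.

[AT16] J. M. Arrazola and D. Touchette. Quantum advantage on information leakage for equality. arXiv:1607.07516.

[BCWW01] H. Buhrman, R. Cleve, J. Watrous and R. de Wolf. Quantum fingerprinting. *Phys. Rev. Lett.* 87, 167902, 2001.

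[BH13] F. Brandão and A. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.

[BK97] L. Babai and P. Kimmel. Randomized simultaneous messages: solution of a problem of Yao in communication complexity. *CCC*, 1997.

[BT26] S. Beigi and M. Tomamichel. Strong converses for quantum channel capacities from blowing-up lemmata. arXiv:2609.11771.

[CSWY01] A. Chakrabarti, Y. Shi, A. Wirth and A. Yao. Informational complexity and the direct sum problem for simultaneous message complexity. *FOCS*, 2001.

[FR15] O. Fawzi and R. Renner. Quantum conditional mutual information and approximate Markov chains. *Commun. Math. Phys.* 340, 575–611, 2015.

[G+16] J.-Y. Guan et al. Observation of quantum fingerprinting beating the classical limit. *Phys. Rev. Lett.* 116, 240502, 2016.

[GRW08] D. Gavinsky, O. Regev and R. de Wolf. Simultaneous communication protocols with quantum and classical messages. *Chicago J. Theor. Comput. Sci.*, 2008.

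[HNTW22] D. Huang, J. Niles-Weed, J. Tropp and R. Ward. Matrix concentration for products. *Found. Comput. Math.* 22, 2022.

[HW01] A. Holevo and R. Werner. Evaluating capacities of bosonic Gaussian channels. *Phys. Rev. A* 63, 032312, 2001.

[Kam27] C.-F. Kam. Conjecture-free quantum energy advantage in comparing distant data. arXiv:2612.43696.

[KBKBW26] T. V. Kondra, R. Brinster, H. Kampermann, D. Bruß and N. Wyderka. Sharp quantum capacity thresholds: exponential strong converses for degradable and antidegradable channels. arXiv:2608.01308.

[LJB20] M. Lipka, M. Jarzyna and K. Banaszek. Quantum fingerprinting over AWGN channels with power-limited optical signals. *IEEE J. Sel. Areas Commun.* 38, 496, 2020.

[LL18] B. Lovitz and N. Lütkenhaus. Families of quantum fingerprinting protocols. arXiv:1712.02895.

[MLW25] H. Mishra, L. Lami and M. Wilde. Near-optimal performance of square-root measurement for general score functions and quantum ensembles. arXiv:2505.20447.

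[MT20] A. Marwah and D. Touchette. Optical quantum communication complexity in the simultaneous-message-passing model. arXiv:2010.03195.

[NS09] M. Nussbaum and A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Ann. Statist.* 37, 2009.

[X+15] F. Xu et al. Experimental quantum fingerprinting with weak coherent pulses. *Nat. Commun.* 6, 8735, 2015.
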